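\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\br}{\bar\rho}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pos}{pos}

\title{How Small Can the Calibration Set Be?\\
A Sharp Threshold for Conformal Safety Regions in Analytical Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

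\begin{document}
\maketitle

\begin{abstract}
The conformal safety region of a scalable classifier is a level set of one
fitted model, and an unsafe point falls in it with probability at most $\eps$,
whatever the learner and the distribution. These two properties are paid for
with a calibration set that the model never sees. We determine exactly how
small this set can be. Let $\pi>\eps$ be the probability of the unsafe label.
A black-box procedure that withholds $k$ points from training can keep both
properties, and have its realized error converge to $\eps$ on a stable learner,
if and only if
\[
  (\pi-\eps)\,\tfrac1k\bigl(1-\tfrac1k\bigr)^{k-1}\le\eps .
\]
The least such $k$ is about $\pi/(\e\eps)$ and does not depend on the sample
size. The lower bound holds at every sample size, for every learner, and against
any finite amount of refitting. The matching procedure is valid under
exchangeability alone and is root-$n$ accurate for regularized kernel
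classifiers. The result also covers ordinary conformal prediction from a single
fitted score: at $95\%$ coverage, eight withheld points are enough and seven
are not.
\end{abstract}

\section{Introduction}

\subsection{Context}

Carlevaro, Alamo, Dabbene and Mongelli \cite{source} apply split conformal
prediction \cite{alrw} to scalable classifiers \cite{psr} and obtain a region
$\cS_\eps$ of the input space with two properties. The first is the
distribution-free guarantee
\begin{equation}\label{eq:guarantee}
  \Pr\{y=-1\text{ and }x\in\cS_\eps\}\le\eps ,
\end{equation}
where $-1$ is the unsafe label. The second is the \emph{analytical form}:
$\cS_\eps$ is a level set of a single fitted classifier, such as a half-space or
a ball in feature space, so it can be stored and inspected like the classifier
itself.

The construction withholds $n_c$ calibration points from training. It needs
$n_c\ge1/\eps-1$ just to return a finite threshold. Moreover, the realized
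miscoverage of split conformal prediction fluctuates at the scale $n_c^{-1/2}$
\cite{vovk12}. Convergence therefore requires $n_c\to\infty$, and root-$n$
accuracy requires a constant fraction of the data. The best split is studied in
\cite{das}.

The standard ways of avoiding the split give up one of the two properties. Full
conformal prediction \cite{alrw} refits the model at each test point.
Cross-conformal prediction \cite{cross} and the jackknife+ \cite{jk} combine
many models, and guarantee only about $2\eps$. The plain jackknife uses one
model and is asymptotically exact for stable learners \cite{sl,als}, but it can
fail completely for others \cite{jk}. A known stability bound restores
finite-sample validity \cite{jk,ndiaye}, but stability at the available sample
size essentially cannot be certified from black-box access \cite{kb}. In risk
estimation, cross-validation is no worse than a single hold-out fold \cite{bkl},
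and for some learners it is better by at most a constant factor \cite{nuw}.
That lower bound, like the counterexamples of \cite{jk,bb}, concerns a specific
method rather than all possible ones.

\subsection{Contribution}

We ask how many points must be withheld from the deployed model if both
properties are kept and everything else is allowed. The answer is governed by
\begin{equation}\label{eq:lambda}
  c_k=\max_{0\le p\le1}p(1-p)^{k-1}=\frac1k\Bigl(1-\frac1k\Bigr)^{k-1},
  \qquad
  \lambda_k=\frac{(\pi-\eps)\,c_k}{\eps},
\end{equation}
where $\pi=\Pr\{y=-1\}>\eps$ and $c_1=1$. (If $\pi\le\eps$, the whole space
satisfies \eqref{eq:guarantee}.)

If $\lambda_k>1$, every valid procedure that withholds at most $k$ points falls
short of the error level $\eps$, on average, by at least
$\eps(\lambda_k-1)^2/(\lambda_k+1)^2$. Its region thus stays too small however
large the sample is. If $\lambda_k\le1$, an explicit procedure satisfies
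\eqref{eq:guarantee} for every learner, and on stable learners its realized
error converges to $\eps$. We know of no earlier black-box, distribution-free
method that achieves this convergence with one model and a bounded hold-out,
and of no earlier lower bound on the hold-out that covers all such methods.

Several ingredients are borrowed. The query model is in the spirit of
\cite{kb}. Replacing a distribution by a large finite sample from it is a
standard device for distribution-free lower bounds \cite{book}, and the random
structure that we hide in the learner resembles Talagrand's random monotone
formula \cite{talagrand}. Comparing $n+1$ runs of a procedure comes from the
analysis of the jackknife+ \cite{jk}, and answering only after a stability check
recalls propose--test--release \cite{dl}. The new steps are the choice of hidden
structure that yields the constant $c_k$, and a rule for selecting the withheld
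points that matches it: one point from those that the model misclassifies, and
$k-1$ from those that it does not.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} proves
the two bounds and collects them in Theorem~\ref{thm:main}.
Section~\ref{sec:applications} gives two applications.

\section{Background: Scalable Classifiers and Scaling Procedures}
\label{sec:background}

\subsection{Scalable Classifiers}

Observations are pairs $z=(x,y)$ with $x\in\mathcal X\subseteq\R^d$ and
$y\in\{-1,+1\}$. A scalable classifier \cite{psr,source} predicts $+1$ when
$f(x,\rho)<0$, where $f$ is continuous and increasing in $\rho$ and has a unique
zero $\br(x)$. Its safety regions are the sets $\{x:\br(x)>\rho\}$. Every real
function $\br$ arises in this way, from $f(x,\rho)=\rho-\br(x)$.

A \emph{learner} $\cA$ is therefore a measurable rule that assigns a function
$\br_T:\mathcal X\to\R$ to each finite multiset $T$ of observations. For a
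distribution $P$ and $\rho\in[-\infty,+\infty]$ we write
\[
  \cS_T(\rho)=\{x:\br_T(x)>\rho\},\qquad
  \err(\cS)=P\{y=-1,\ x\in\cS\},\qquad
  Q_T(\rho)=\err(\cS_T(\rho)).
\]
The sample is $Z=(z_1,\dots,z_n)$. For $A\subseteq[n]=\{1,\dots,n\}$, the
subscript $-A$ stands for the training set $\{z_i:i\notin A\}$.

\subsection{Scaling Procedures and Stability}

\begin{definition}[Scaling Procedure]\label{def:procedure}
A \emph{scaling procedure with hold-out $k$} receives $Z$ and a random seed. It
makes finitely many adaptive queries $(T,x)\mapsto\br_T(x)$, where $T$ and $x$
are arbitrary and need not come from the sample. It then selects
$H\subseteq[n]$ with $|H|\le k$ and $\hat\rho\in[-\infty,+\infty]$, and returns
\[
  \hS=\cS_{-H}(\hat\rho).
\]
It is \emph{valid} at level $\eps\in(0,1)$ if
$\Pr\{y_{n+1}=-1,\ x_{n+1}\in\hS\}\le\eps$ for every learner and all i.i.d.\
data $z_1,\dots,z_{n+1}$. It is \emph{valid under exchangeability} if the same
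holds for all exchangeable data.
\end{definition}

The construction of \cite{source} is valid under exchangeability with $k=n_c$.
So is the procedure that always returns the empty region ($\hat\rho=+\infty$),
so we also need a measure of efficiency. The level sets of a model are nested,
and an oracle who knew $P$ would enlarge the region until its error reached
$\eps$. For i.i.d.\ data from $P$ we therefore define the \emph{shortfall}
\[
  \zeta(\cA,P)=\E\bigl(\eps-\err(\hS)\bigr)_+\;\le\;\E\bigl|\err(\hS)-\eps\bigr| .
\]
The following condition is used only to prove efficiency. Neither validity nor
the lower bound depends on it.

\begin{definition}[Stability]\label{def:stable}
Let $n^{-1/2}\le\gamma_n\to0$. The pair $(\cA,P)$ is \emph{stable at scale
$\gamma_n$} if there is a constant $L$ such that, for all large $n$ and
$n-k-4\le t\le n$, with $z_1,\dots,z_t,(x,y)$ i.i.d.\ from $P$:
\begin{enumerate}
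\item[(S1)] $Q_{\{z_1,\dots,z_t\}}$ is almost surely $L$-Lipschitz;
\item[(S2)] $\Pr\bigl\{|\br_{\{z_1,\dots,z_t\}}(x)-\br_{\{z_1,\dots,z_{t-1}\}}(x)|
  >L\gamma_n^2\bigr\}\le L\gamma_n^6$.
\end{enumerate}
\end{definition}

Condition (S1) says that the scores of unsafe points have a bounded density. If
the difference in (S2) merely tends to zero in probability, which is the usual
out-of-sample stability \cite{jk,als}, then (S2) holds for every $\gamma_n$ that
tends to zero slowly enough.

\section{The Smallest Calibration Set for Conformal Safety Regions}
\label{sec:main}

\subsection{A Lower Bound for All Scaling Procedures}

We modify a given learner so that it misbehaves on some randomly chosen groups
of points. A procedure notices nothing unless its sample contains a whole group.
The size of the groups is chosen so that a test point is as likely as possible
to complete one, even after $k$ training points have been removed.

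\begin{proposition}\label{prop:lower}
Let $1\le k\le n$ and consider a valid scaling procedure with hold-out $k$. Run
it with any learner $\cA$ and any distribution $P$ whose input marginal has no
atoms. Put $\alpha=\E\err(\hS)$ and $\nu=\Pr\{\hat\rho<\infty\}$. Then, for every
$\mu>0$,
\begin{equation}\label{eq:lower}
  \e^{-\mu c_k}\,\alpha+(1-\e^{-\mu c_k})\,\pi\nu\;\le\;\eps\,\e^{\mu}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{The group size.} Let $\psi(h)=\binom{n-k}{h-1}\big/\binom nh$ for
$1\le h\le n$. For $p\in[0,1]$, the binomial theorem gives
\[
  \sum_{h=1}^n\binom nh p^h(1-p)^{n-h}\,\psi(h)=p(1-p)^{k-1}.
\]
Taking $p=1/k$ shows that $\psi(h)\ge c_k$ for some $h$. Fix this $h$.

\emph{The modified instance.} Fix $\Lambda\in\R$ and $N>(n+1)^2$. Draw a pool
$\omega_1,\dots,\omega_N$ i.i.d.\ from $P$; its inputs are almost surely
distinct. Independently, declare each $h$-subset of $[N]$ a \emph{group} with
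probability $1-\exp\bigl(-\mu/\binom nh\bigr)$, independently of the others. Call
a pair $(T,x)$ \emph{raised} if there are a group $E$ and an index $i\in E$ such
that $x$ is the input of $\omega_i$ and $\omega_l\in T$ for all
$l\in E\setminus\{i\}$. Define a learner $\cA'$ by
\begin{equation}\label{eq:modified}
  \br'_T(x)=
  \begin{cases}
    \max\{\br_T(x),\Lambda\}&\text{if $(T,x)$ is raised},\\
    \br_T(x)&\text{otherwise}.
  \end{cases}
\end{equation}
Let $z_t=\omega_{J_t}$, with $J_1,\dots,J_{n+1}$ i.i.d.\ uniform on $[N]$. Given
the pool and the groups, $\cA'$ is a fixed learner and the data are i.i.d. By
validity, the procedure run with $\cA'$ errs with probability at most $\eps$.
This remains true after averaging over the pool and the groups.

\emph{Coupling.} With probability at least $1-(n+1)^2/N$ the indices $J_t$ are
distinct. Condition on any such value of them. Then $z_1,\dots,z_{n+1}$ are
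i.i.d.\ from $P$. The \emph{reference run} is the run on $Z$ with the original
learner $\cA$ and the same seed; let $(H,\hat\rho)$ be its output. This run is
independent of the groups and of the pool points outside the sample. Its queries
involve finitely many inputs and the input marginal has no atoms. Hence, almost
surely, they involve no input of a pool point outside the sample.

Let $F$ be the event that no group is contained in $\{J_1,\dots,J_n\}$, so that
$\Pr(F)=\e^{-\mu}$. On $F$, no query of the reference run is raised. By induction
on the queries, the run with $\cA'$ then also outputs $(H,\hat\rho)$.

Let $F'$ be the event that some group consists of $J_{n+1}$ and $h-1$ of the
indices $J_t$, $t\in[n]\setminus H$. Given the pool and the seed, $F$ and $F'$
depend on disjoint families of $h$-subsets and are independent. Since $|H|\le k$,
the conditional probability of $F'$ is at least
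$1-\e^{-\mu\psi(h)}\ge1-\e^{-\mu c_k}$.

\emph{Counting errors.} On $F$, the run with $\cA'$ errs whenever the reference
run errs, because $\br'\ge\br$. The reference run errs with probability $\alpha$.
On $F\cap F'$, the run with $\cA'$ also errs when $y_{n+1}=-1$,
$\hat\rho<\Lambda$ and the reference run does not err. These three conditions
hold together with probability at least $\pi\Pr\{\hat\rho<\Lambda\}-\alpha$.
Therefore
\[
  \eps\ge\Bigl(1-\frac{(n+1)^2}{N}\Bigr)\e^{-\mu}
  \Bigl[\alpha+(1-\e^{-\mu c_k})\bigl(\pi\Pr\{\hat\rho<\Lambda\}-\alpha\bigr)\Bigr].
\]
Letting $N\to\infty$ and $\Lambda\to\infty$ gives \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:lower}
In the setting of Proposition~\ref{prop:lower}, if $\lambda_k>1$ then
\[
  \zeta(\cA,P)\ge\eps\Bigl(\frac{\lambda_k-1}{\lambda_k+1}\Bigr)^2 .
\]
\end{corollary}

\begin{proof}
Put $\theta=1-\zeta/\eps=\E\min\{\err(\hS)/\eps,1\}$. Then $\alpha\ge\theta\eps$.
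Also $\nu\ge\theta$, because $\hS$ is empty when $\hat\rho=+\infty$. By concavity,
$1-\e^{-\mu c_k}\ge c_k(1-\e^{-\mu})$. With $t=\e^{-\mu}$, inequality
\eqref{eq:lower} thus gives
\[
  \theta\,t\,\bigl(1+\lambda_k(1-t)\bigr)\le1 .
\]
The choice $t=(1+\lambda_k)/(2\lambda_k)<1$ yields
$\theta\le4\lambda_k/(1+\lambda_k)^2$, which is the claim.
\end{proof}

\begin{remark}[On Withholding Nothing]\label{rem:zero}
For $k=0$, call $(T,x)$ raised when $T$ consists of $n$ distinct pool points and
$x$ is the input of a further pool point. No query of the reference run is
raised, while the final evaluation at the test point is. The same coupling gives
$\pi\nu\le\eps$, and so $\zeta\ge\eps(1-\eps/\pi)>0$.
\end{remark}

\subsection{A Valid Procedure with a Constant Hold-Out}

The procedure takes its threshold from the jackknife, checks on random refits
that ranks are reproducible, and chooses the withheld points by rank.

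\begin{definition}[Checked Scaling]\label{def:checked}
Fix integers $k,w\ge1$. Let $U=\{i\in[n]:y_i=-1\}$, $m=|U|$ and
$a=\lfloor\eps(n+1)\rfloor$. Return the empty region unless $4w<a<m$. Otherwise
put
\[
  \Gamma=\frac{m^k}{a(m-a)^{k-1}},\qquad
  M=\max\{a,(m-a)c_k\}+12k\Gamma w,
\]
and proceed as follows, with independent randomness in each step.
\begin{enumerate}
\item \emph{Rank.} For $i\in U$ compute $r_i=\br_{-\{i\}}(x_i)$. Let
$\pos(i)\in[m]$ be the position of $r_i$ in decreasing order, with ties broken
uniformly at random, and let $\rk(s)=\#\{i\in U:r_i\ge s\}$. Let
$G=\{i\in U:\pos(i)\le a\}$, and let $\tau$ be the value in position $a-4w$.
\item \emph{Check.} A tuple of indices from $U$, with set of entries $A$,
\emph{passes} if
\[
  \bigl|\rk\bigl(\br_{-A}(x_i)\bigr)-\pos(i)\bigr|\le w-1
  \qquad\text{for all }i\in A .
\]
Perform $B=\lceil m^2/w^2\rceil$ independent rounds, each drawing one uniform
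tuple from $U^2$ and one from $U^k$. If any tuple fails, return the empty region.
\item \emph{Withhold.} Independently draw $i_1$ uniformly from $G$ and
$i_2,\dots,i_k$ uniformly from $U\setminus G$. Put $H=\{i_1,\dots,i_k\}$.
\item \emph{Release.} With probability $a/M$ return $\cS_{-H}(\tau)$. Otherwise
return the empty region.
\end{enumerate}
\end{definition}

To prove validity, fix $n+1$ observations. Let $V$ be the set of indices of the
unsafe ones, and write $|V|=m+1$. For $j\in V$, \emph{run $j$} is the procedure
applied to all observations except $z_j$. These runs have the same $m$, $a$,
$\Gamma$ and $M$, and we assume $4w<a<m$. Fix the tie-breaking in every run, and
write $\rk_j,\pos_j,G_j,\tau_j,H_j$ for the objects of run $j$. For
$i\in A\subseteq V$, let $R(A,i)$ be the score at $x_i$ of the model trained on
all observations with index outside $A$. Define
\[
  \eta_j=\Pr\{R(H_j\cup\{j\},j)>\tau_j\},\qquad
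  \Delta_j=\Pr\{\text{a given round of run $j$ contains a failure}\},
\]
where the probabilities are over Steps 3 and 2 respectively. Thus $\eta_j$ is the
probability that run $j$ misclassifies $z_j$ if it releases its region.

For distinct $j,l\in V$, let $b_{jl}$ be the number of $i\in V\setminus\{j,l\}$
such that $(i,l)$ fails in run $j$ or $(i,j)$ fails in run $l$. The first lemma
shows that two runs nearly agree when $b_{jl}$ is small.

\begin{lemma}\label{lem:pair}
For distinct $j,l\in V$ and every $s\in\R$,
\[
  \rk_l(s)\le\rk_j(s)+2w+b_{jl},\qquad |G_j\setminus G_l|\le4w+2b_{jl}.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of the $m-1-b_{jl}$ indices $i$ for which both tuples pass.
For $i\in I$, the two runs test the same number $s_i=R(\{i,j,l\},i)$.

If $s_i\ge s$, then $\pos_j(i)\le\rk_j(s)+w-1$, which holds for at most
$\rk_j(s)+w-1$ indices. If $s_i<s$, then $\pos_l(i)\ge\rk_l(s)-w+1$, which holds
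for at most $m-\rk_l(s)+w$ indices. The two counts add up to at least $|I|$, and
this is the first inequality.

For $i\in I\cap G_j$ it follows that
\[
  \pos_l(i)\le\rk_l(s_i)+w-1\le\rk_j(s_i)+3w+b_{jl}-1\le a+4w+b_{jl}-2 .
\]
So at most $4w+b_{jl}-2$ elements of $I\cap G_j$ lie outside $G_l$. At most
$b_{jl}+1$ elements of $G_j$ lie outside $I$, and the second inequality follows.
\end{proof}

The second lemma is the core of the argument. If run $j$ withholds the point $l$,
then the model deployed by run $j$ is one that run $l$ can fit, and can test at
$x_j$. An unexpected error of run $j$ is therefore visible to the runs of all the
points that it withholds.

\begin{lemma}\label{lem:count}
For every $C\subseteq V$, with $W=\sum_{j\in C}\Delta_j$,
\[
  \sum_{j\in C}\eta_j\le\max\{a,\,1+(m-a)c_k\}
  +k\Gamma\Bigl(8w+\frac{5mW}{w}\Bigr).
\]
\end{lemma}

\begin{proof}
The claim is trivial if $|C|\le a$, so assume $|C|>a>4w$.

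\emph{A common top set.} At most $m^2\Delta_j$ pairs fail in run $j$. Summing over
ordered pairs,
\begin{equation}\label{eq:bsum}
  \sum_{j,l\in C,\ j\ne l}b_{jl}\le2m^2W .
\end{equation}
Hence some $o\in C$ satisfies $\sum_{j\in C\setminus\{o\}}b_{jo}\le m^2W/(2w)$. Put
$\delta_j=|G_j\setminus G_o|=|G_o\setminus G_j|$. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:D}
  D:=\sum_{j\in C}\delta_j\le4wm+\frac{m^2W}{w}.
\end{equation}
Define
\[
  u=\frac{|G_o\setminus C|}{a},\qquad v=\frac{|V\setminus(G_o\cup C)|}{m-a}.
\]
Since $o\in C\setminus G_o$, both numbers lie in $[0,1]$. We have
$|C\cap G_o|=a(1-u)$ and $|C\setminus G_o|=1+(m-a)(1-v)$. The runs in
$C\cap G_o$ contribute at most $a(1-u)$ to the sum.

\emph{The remaining runs.} Let $j\in C\setminus G_o$, and let
$\bi=(i_1,\dots,i_k)$ be its tuple in Step 3. For $l\in H_j$, let $\bi^{\,l\to j}$
be the tuple obtained by replacing every occurrence of $l$ with $j$. We claim
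that if $s=R(H_j\cup\{j\},j)>\tau_j$, then one of the following holds:
\begin{enumerate}
\item[(a)] $H_j\cap C=\varnothing$;
\item[(b)] $j\in G_l$ for some $l\in H_j\cap C$;
\item[(c)] $b_{jl}>w$ for some $l\in H_j\cap C$;
\item[(d)] $\bi^{\,l\to j}$ fails in run $l$ for some $l\in H_j\cap C$.
\end{enumerate}
Indeed, suppose that (a), (c) and (d) are false, and take $l\in H_j\cap C$. From
$s>\tau_j$ we get $\rk_j(s)<a-4w$, so $\rk_l(s)<a-w$ by Lemma~\ref{lem:pair}. When
run $l$ tests $\bi^{\,l\to j}$, the omitted indices are exactly $H_j\cup\{j\}$, so
the score that it finds at $x_j$ is $s$. The tuple passes, so $\pos_l(j)\le a$,
which is (b).

We now sum the probability of each event over $j\in C\setminus G_o$. In Step 3,
each entry takes a given value with probability at most $\Gamma/m$, and the whole
tuple takes a given value with probability at most $\Gamma/m^k$.

(a) The entry $i_1$ avoids $C$ with probability at most $u+\delta_j/a$, and each
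other entry does so with probability at most $v+\delta_j/(m-a)$. For numbers in
$[0,1]$ we have $\prod_t p_t\le\prod_t p'_t+\sum_t(p_t-p'_t)_+$. So (a) has
probability at most $uv^{k-1}+k\Gamma\delta_j/m$. Since $(1-v)v^{k-1}\le c_k$, the
sum is at most
\[
  u\bigl(1+(m-a)c_k\bigr)+k\Gamma D/m .
\]

(b) There are at most $D$ pairs $(j,l)$ with $l\in C$ and $j\in G_l\setminus G_o$.
The sum is at most $k\Gamma D/m$.

(c) By \eqref{eq:bsum}, at most $2m^2W/w$ ordered pairs in $C$ have $b_{jl}>w$.
The sum is at most $2k\Gamma mW/w$.

(d) For a fixed $t\in[k]$, the map $(j,\bi)\mapsto(i_t,\bi^{\,i_t\to j})$ is an
involution on the pairs with $j\in V$ and $\bi\in(V\setminus\{j\})^k$. At most
$m^k\Delta_l$ tuples fail in run $l$. The sum is therefore at most
$k\Gamma W\le k\Gamma mW/w$.

Finally, $a(1-u)+u(1+(m-a)c_k)\le\max\{a,1+(m-a)c_k\}$. Adding the other terms
and using \eqref{eq:D} proves the lemma.
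\end{proof}

\begin{proposition}\label{prop:valid}
For all $n$, $k$ and $w$, checked scaling is valid under exchangeability.
\end{proposition}

\begin{proof}
The law of the returned region does not depend on the order of the sample. By
exchangeability, the error probability equals $1/(n+1)$ times the expected number
of $j\in V$ such that $x_j$ lies in the region of run $j$.

Condition on the observations and the tie-breaking. If $4w<a<m$ fails, this
number is zero. Otherwise, let $C$ be the random set of runs that pass Step 2.
The conditional expectation of the number is $(a/M)\,\E\sum_{j\in C}\eta_j$. As
$m\ge6$,
\[
  \E W=\sum_{j\in V}\Delta_j(1-\Delta_j)^B\le\frac{m+1}{\e B}\le\frac{w^2}{2m}.
\]
Lemma~\ref{lem:count} and $k\Gamma w\ge1$ now give
\[
  \E\sum_{j\in C}\eta_j\le\max\{a,(m-a)c_k\}+1+10.5\,k\Gamma w\le M .
\]
The error probability is thus at most $a/(n+1)\le\eps$.
\end{proof}

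\subsection{The Sharp Threshold}

It remains to show that checked scaling releases an accurate region when the
learner is stable.

\begin{proposition}\label{prop:accuracy}
Let $\pi>\eps$, let $(\cA,P)$ be stable at scale $\gamma_n$, and take
$w=\lceil\gamma_nn\rceil$. For fixed $k$, checked scaling satisfies
\[
  \E\bigl|\err(\hS)-\eps\bigr|\le\eps\Bigl(1-\frac1{\lambda_k}\Bigr)_++O(\gamma_n).
\]
\end{proposition}

\begin{proof}
Write $\gamma=\gamma_n$ and let $n$ be large. Implied constants depend only on
$\eps,\pi,k,L$. Define $r_i=\br_{-\{i\}}(x_i)$ for every $i\in[n]$.

Fix $A\subseteq A'\subseteq[n]$ with $|A'|\le k+4$. Let $x$ be either a fresh input
or $x_i$ with $i\in A$. Removing one point at a time and using (S2),
\begin{equation}\label{eq:close}
  |\br_{-A}(x)-\br_{-A'}(x)|=O(\gamma^2)
  \quad\text{except with probability }O(\gamma^6).
\end{equation}
Take $A=\varnothing$ and $x$ fresh. By Markov's inequality, the conditional
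probability of the exception given $Z$ exceeds $\gamma^2$ with probability
$O(\gamma^4)$. Together with (S1), this gives
\begin{equation}\label{eq:Qclose}
  \|Q_{-A'}-Q_Z\|_\infty=O(\gamma^2)
  \quad\text{except with probability }O(\gamma^4).
\end{equation}

Let $\Omega$ be the event $m\ge n(\pi+\eps)/2$. Its complement has probability
$O(1/n)$. On $\Omega$ we have $4w<a<m$, $\Gamma=O(1)$ and $B=O(\gamma^{-2})$.
Moreover, on $\Omega$ and given $Z$, a tuple of length $q$ drawn in Step 2 or 3
takes any given value in $[n]^q$ with probability $O(n^{-q})$. Bounds on
expectations of nonnegative quantities for fixed tuples therefore carry over to
the drawn tuples, up to a constant factor.

\emph{The checks pass.} Fix $A\subseteq[n]$ with $|A|\le k+1$, and $i\in A$. Let
$X$ be the number of unsafe $l\notin A$ such that $r_l$ lies in the closed
interval with endpoints $r_i$ and $\br_{-A}(x_i)$. If $A\subseteq U$, then
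\[
  \bigl|\rk(\br_{-A}(x_i))-\pos(i)\bigr|\le X+|A| .
\]
Take three distinct indices outside $A$, and let $A'$ be $A$ together with them.
By \eqref{eq:close}, outside an event of probability $O(\gamma^6)$, all three can
be counted in $X$ only if each of them is unsafe and satisfies
$|\br_{-A'}(x_l)-\br_{-A'}(x_i)|=O(\gamma^2)$. Given $z_i$ and the observations
outside $A'$, these three events are independent, and each has probability
$O(\gamma^2)$ by (S1). Hence $\E\binom X3=O(n^3\gamma^6)$, and
\[
  \Pr\{X\ge w-k-1\}=O(n^3\gamma^6/w^3)=O(\gamma^3).
\]
A union bound over the $O(\gamma^{-2})$ rounds shows that Step 2 fails with
probability $O(\gamma)$.

\emph{The release probability.} On $\Omega$, since $|a-\eps n|\le1$,
\[
  M/a=\max\{1,\lambda_k\}+O\bigl(\gamma+|m/n-\pi|\bigr).
\]
As $\E|m/n-\pi|\le n^{-1/2}\le\gamma$, the total probability that the procedure
does not release $\cS_{-H}(\tau)$ is at most $(1-1/\lambda_k)_++O(\gamma)$. In that
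case $|\err(\hS)-\eps|=\eps$.

\emph{The threshold is accurate.} We use the classical covariance argument for
leave-one-out estimates \cite{dw,sl}. For $u\in[0,\pi]$ put
\[
  \xi_i(u)=\mathbf 1\{y_i=-1,\ Q_Z(r_i)\le u\},\qquad
  \widehat F(u)=\frac1n\sum_{i=1}^n\xi_i(u).
\]
Let $A=\{i,l\}$ with $i\ne l$, and put $q_t=Q_{-A}(\br_{-A}(x_t))$ for $t\in A$. By
\eqref{eq:close}, \eqref{eq:Qclose} and (S1), $|Q_Z(r_t)-q_t|=O(\gamma^2)$ except
with probability $O(\gamma^4)$. Given the observations outside $A$, the pairs
$(y_i,q_i)$ and $(y_l,q_l)$ are independent, and
$\Pr\{y_t=-1,\ q_t\le u\}=u$ because $Q_{-A}$ is continuous. Thus, uniformly in
$u$,
\[
  \E\,\xi_i(u)=u+O(\gamma^2),\qquad \E\,\xi_i(u)\xi_l(u)=u^2+O(\gamma^2),
\]
and so $\E(\widehat F(u)-u)^2=O(\gamma^2+1/n)=O(\gamma^2)$.

Put $u_0=(a-4w)/n=\eps+O(\gamma)$. Since $Q_Z$ is nonincreasing, on $\Omega$ we
have $Q_Z(\tau)\le u$ if and only if $\widehat F(u)\ge u_0$. Also
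$Q_Z(\tau)\in[0,\pi]$. Applying Chebyshev's inequality at those of the points
$u_0\pm s$ that lie in $[0,\pi]$,
\[
  \Pr\{\Omega,\ |Q_Z(\tau)-u_0|>s\}\le\min\{1,O(\gamma^2/s^2)\},\qquad s>0 .
\]
Integrating over $s$ gives $\E[\mathbf 1_\Omega|Q_Z(\tau)-\eps|]=O(\gamma)$. By
\eqref{eq:Qclose}, carried over to the tuple of Step 3,
$\E[\mathbf 1_\Omega\|Q_{-H}-Q_Z\|_\infty]=O(\gamma^2)$. The released region has
error $Q_{-H}(\tau)$, so it contributes $O(\gamma)$, and the claim follows.
\end{proof}

The two bounds meet, and we collect them in one statement.

\begin{theorem}[Smallest Calibration Set]\label{thm:main}
Let $0<\eps<\pi$ and
\[
  k^*(\eps,\pi)=\min\Bigl\{k\ge1:\
  (\pi-\eps)\frac1k\Bigl(1-\frac1k\Bigr)^{k-1}\le\eps\Bigr\}.
\]
Let $P$ have unsafe probability $\pi$ and an input marginal without atoms.
\begin{enumerate}
\item[i)] If $1\le k<k^*$, then every valid scaling procedure with hold-out $k$
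satisfies, for every learner $\cA$ and every $n\ge k$,
\[
  \zeta(\cA,P)\ge\eps\Bigl(\frac{\lambda_k-1}{\lambda_k+1}\Bigr)^2>0 .
\]
If $k=0$, then $\zeta(\cA,P)\ge\eps(1-\eps/\pi)>0$.
\item[ii)] If $k\ge k^*$, then checked scaling with $w=\lceil\gamma_nn\rceil$ is
valid under exchangeability, and
\[
  \E\bigl|\err(\hS)-\eps\bigr|=O(\gamma_n)
\]
whenever $(\cA,P)$ is stable at scale $\gamma_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sequence $c_k$ is decreasing, so for $k\ge1$ we have $\lambda_k\le1$ exactly
when $k\ge k^*$. Part i) is Corollary~\ref{cor:lower} and Remark~\ref{rem:zero}.
Part ii) is Propositions~\ref{prop:valid} and~\ref{prop:accuracy}.
\end{proof}

The procedure does not need to know $\pi$, and $k=k^*(\eps,1)$ serves every
$\pi>\eps$. Below the threshold, the two bounds still determine the best usable
fraction $1-\zeta/\eps$ of the error budget up to a factor of four: for a stable
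pair it lies asymptotically between $1/\lambda_k$ and
$4\lambda_k/(1+\lambda_k)^2$.

In \cite{source} the calibration set is chosen before the data are seen, whereas
Step 3 chooses it by rank. Under exchangeability this change is unavoidable. A
blind choice of any fixed size has a shortfall that does not vanish, even for a
learner that ignores its training set.

\begin{proposition}\label{prop:blind}
Consider a scaling procedure with hold-out $k$ that is valid under
exchangeability and whose set $H$ depends only on the seed. Let $\br_T=\br$ for
all $T$. Suppose that the input marginal of $P$ has no atoms and that
$Q(s)=P\{y=-1,\ \br(x)>s\}$ is continuous. Then, for $0<u<\pi-\eps$,
\[
  \zeta(\cA,P)\ge\frac{\eps u}{\eps+u}\,(1-\eps-u)^k .
\]
\end{proposition}

\begin{proof}
Choose $s_1<s_0$ with $Q(s_0)=\eps$ and $Q(s_1)=\eps+u$. Draw a pool of $n+1$
points i.i.d.\ from $P$, and let the data be a uniformly random ordering of it.
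The data are exchangeable given the pool, and i.i.d.\ unconditionally. Form a
single group, consisting of the unsafe pool points with $\br>s_1$, and define
$\cA'$ by \eqref{eq:modified}.

Suppose that the test point belongs to the group. Then every raised query
involves its input, so almost surely the run with $\cA'$ coincides with the
reference run. Test points of the group with $\br>s_0$ contribute at least
$\E\min\{\eps,Q(\hat\rho)\}=\eps-\zeta$ to the error probability. The other test
points of the group have mass $u$. They are misclassified whenever
$\hat\rho<\Lambda$ and no withheld point belongs to the group, and the latter
event has probability at least $(1-\eps-u)^k$. Letting $\Lambda\to\infty$ and
using $\Pr\{\hat\rho=\infty\}\le\zeta/\eps$, validity gives
\[
  \eps\ge\eps-\zeta+u\bigl((1-\eps-u)^k-\zeta/\eps\bigr),
\]
which rearranges to the claim.
\end{proof}

\begin{remark}[On the Scope of the Result]
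The lower bound concerns procedures that must be valid for every learner and
that see it only through evaluations. It does not apply when a stability bound
is known in advance, as in \cite{jk,ndiaye}. In the upper bound, the threshold
$k^*$ is exact, but the term $12k\Gamma w$ is crude: $12k\Gamma$ is about $2750$
for $\eps=0.05$, $\pi=1$ and $k=8$. Checked scaling shows that the threshold is
attained; we do not claim that it is competitive at moderate sample sizes. On an
unstable learner it stays valid, but it may return the empty region.
\end{remark}

\section{Two Applications: Kernel Classifiers and Prediction Sets}
\label{sec:applications}

Table~\ref{tab:k} lists some values of $k^*$. In each case the number of withheld
points that gives a convergent error is smaller than the number that split
conformal prediction needs to return a finite threshold. For $\pi=1$, the ratio
of the two tends to $1/\e$ as $\eps\to0$.

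\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\eps$ & $0.2$ & $0.1$ & $0.05$ & $0.01$\\
\midrule
$k^*(\eps,1/2)$, balanced classes & 2 & 2 & 4 & 19\\
$k^*(\eps,1)$, sufficient for any class balance & 2 & 4 & 8 & 37\\
split conformal, least $n_c$ with a finite threshold & 4 & 9 & 19 & 99\\
\bottomrule
\end{tabular}
\caption{Number of points withheld from the deployed model.}
\label{tab:k}
\end{table}

\begin{example}[Scalable SVM and Logistic Regression]
Let $\br_T(x)=\langle\beta_T,\varphi(x)\rangle$, where the feature map $\varphi$ is
bounded and includes a constant coordinate for the offset. For a fixed
$\kappa>0$, let $\beta_T$ minimize
\[
  \frac1{|T|}\sum_{(x,y)\in T}\ell\bigl(y\langle\beta,\varphi(x)\rangle\bigr)
  +\kappa\|\beta\|^2,
\]
with $\ell$ the hinge or the logistic loss. Removing one point changes this
strongly convex objective by an $O(1/|T|)$-Lipschitz function, so it moves the
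minimizer by $O(1/|T|)$, as in \cite{be}. Thus (S2) holds with
$\gamma_n=n^{-1/2}$. If (S1) holds as well, Theorem~\ref{thm:main} gives a
half-space in feature space, trained on all but at most $k^*$ points, whose error
is within $O(n^{-1/2})$ of $\eps$ in expectation. Here $B\le n$, so at most $3n+1$
fits are used.
\end{example}

\begin{example}[Prediction Sets from One Fitted Score]
In regression or multi-class classification, treat the pair of features and
response as the input $x$, give every point the label $-1$, and let $\br_T$ be a
fitted nonconformity score. The complement of $\hS$ defines the prediction sets,
$\err(\hS)$ is their training-conditional miscoverage, and $\pi=1$. By
Theorem~\ref{thm:main}, a single fitted score can have distribution-free $95\%$
coverage, with realized coverage converging to $95\%$ for stable scores, if eight
points are withheld from it. With seven, no black-box procedure achieves this
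for any score and any atomless distribution.
\end{example}

\section{Conclusions}

The analytical form of a conformal safety region requires that some data be
withheld from training, but only $k^*(\eps,\pi)\approx\pi/(\e\eps)$ points,
whatever the sample size. With fewer, no amount of refitting brings the region to
its oracle error level. With that many, chosen by rank, the threshold can be
estimated from the whole sample while the guarantee \eqref{eq:guarantee} is kept
exactly.

Three questions remain open: the exact shortfall below the threshold, the least
number of fits needed at the threshold, and whether the finite-sample correction
can be made small enough for routine use.

\begin{thebibliography}{99}

\bibitem{source} Carlevaro, A., Alamo, T., Dabbene, F., Mongelli, M.: Conformal
predictions for probabilistically robust scalable machine learning
classification. arXiv:2403.10368 (2024)

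\bibitem{alrw} Vovk, V., Gammerman, A., Shafer, G.: Algorithmic Learning in a
Random World. Springer (2005)

\bibitem{psr} Carlevaro, A., Alamo, T., Dabbene, F., Mongelli, M.: Probabilistic
safety regions via finite families of scalable classifiers. arXiv:2309.04627
(2023)

\bibitem{vovk12} Vovk, V.: Conditional validity of inductive conformal
predictors. In: Asian Conference on Machine Learning, PMLR 25, 475--490 (2012)

\bibitem{das} Das, S., Yaghooti, B., Kuffner, T.A., Lahiri, S.N.: On optimal data
splitting for split conformal prediction. arXiv:2606.31600 (2026)

\bibitem{cross} Vovk, V.: Cross-conformal predictors. Annals of Mathematics and
Artificial Intelligence 74, 9--28 (2015)

\bibitem{jk} Barber, R.F., Cand\`es, E.J., Ramdas, A., Tibshirani, R.J.:
Predictive inference with the jackknife+. Annals of Statistics 49, 486--507
(2021)

\bibitem{sl} Steinberger, L., Leeb, H.: Conditional predictive inference for
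stable algorithms. Annals of Statistics 51, 290--311 (2023)

\bibitem{als} Amann, N., Leeb, H., Steinberger, L.: Uncertainty quantification
via cross-validation and its variants under algorithmic stability.
arXiv:2312.14596 (2023)

\bibitem{ndiaye} Ndiaye, E.: Stable conformal prediction sets. In: International
Conference on Machine Learning (2022)

\bibitem{kb} Kim, B., Barber, R.F.: Black-box tests for algorithmic stability.
Information and Inference 12 (2023)

\bibitem{bkl} Blum, A., Kalai, A., Langford, J.: Beating the hold-out: bounds for
$K$-fold and progressive cross-validation. In: Conference on Computational
Learning Theory (1999)

\bibitem{nuw} Nachum, I., Urbanke, R., Weinberger, T.: The structure of
cross-validation error: stability, covariance, and minimax limits.
arXiv:2511.03554 (2025)

\bibitem{bb} Bian, M., Barber, R.F.: Training-conditional coverage for
distribution-free predictive inference. Electronic Journal of Statistics 17
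(2023)

\bibitem{book} Angelopoulos, A.N., Barber, R.F., Bates, S.: Theoretical
Foundations of Conformal Prediction. arXiv:2411.11824 (2024)

\bibitem{talagrand} Talagrand, M.: How much are increasing sets positively
correlated? Combinatorica 16, 243--258 (1996)

\bibitem{dl} Dwork, C., Lei, J.: Differential privacy and robust statistics. In:
ACM Symposium on Theory of Computing (2009)

\bibitem{dw} Devroye, L., Wagner, T.J.: Distribution-free inequalities for the
deleted and holdout error estimates. IEEE Transactions on Information Theory 25,
202--207 (1979)

\bibitem{be} Bousquet, O., Elisseeff, A.: Stability and generalization. Journal
of Machine Learning Research 2, 499--526 (2002)

\end{thebibliography}

\end{document}
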